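\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{u^\dagger}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\wn}[1]{\Vert #1\Vert_{H^{-a}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}

\title{Variational regularization with oversmoothing jump penalty term:
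optimal rates for the Potts model in tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear ill-posed problems whose operator smooths by $a$ derivatives, and their
regularization with the penalty $\cR_p(u)=\int_{J_u}|u^+-u^-|^p\,d\Hd$, $0\le p\le1$.
The case $p=0$ is the Potts, or piecewise constant Mumford--Shah, model. For
$a(1-p)\le 1/2$ we prove an oracle inequality for the discrepancy principle. It yields
convergence without smoothness assumptions, order optimal rates, and a characterization of
the solutions for which a given H\"older rate holds. For $a(1-p)>1/2$ the method fails.
The Potts model for X-ray tomography lies exactly on the borderline. Here we obtain
$L^1$-convergence for every integrable density with square integrable sinogram, and the
linear rate $\cO(\delta)$ for every such density that is piecewise constant with edges of
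finite total size. Nothing is assumed about the gray values or about the number and shape
of the regions. The proofs rest on an interpolation inequality for jump functionals and on
a randomized form of hard thresholding.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper deals with linear ill-posed problems for functions on the cube
$\Omega=(0,1)^d$, $d\ge2$, and with penalties that measure the sparsity of edges. We first
fix the spaces and functionals. Elements of $L^s=L^s(\Omega)$ are real-valued and are
extended by zero to $\R^d$. We write $\|\cdot\|_s$ and $\|\cdot\|_{H^t}$ for the norms of
$L^s(\R^d)$ and $H^t(\R^d)$, and $\TV$ for the total variation on $\R^d$.

Let $\cS$ consist of those $u\in L^1$ that take finitely many values, each on a set of
finite perimeter. Such a function has a jump set $J_u\subset\overline\Omega$ with one-sided
traces $u^\pm$. For $0\le p\le1$ put
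\begin{align}
\cJ_p(u)&=\int_{J_u}|u^+-u^-|^p\,d\Hd\qquad(u\in\cS),\notag\\
\cR_p(u)&=\inf\big\{\liminf_{n\to\infty}\cJ_p(u_n)\ \big|\ u_n\in\cS,\
\|u_n-u\|_1\to0\big\}\qquad(u\in L^1),\label{eq:rp}
\end{align}
with the convention $0^0=0$. The functional $\cR_0$ is the usual Potts penalty: it is finite
precisely for the functions that are constant on the cells of a countable partition of
finite total perimeter, and then $\cR_0(u)=\Hd(J_u)$, cf.~\cite[Chapter~4]{AFP}. At the
other end we have $\cR_1=\TV$. The proofs use only \eqref{eq:rp} and its immediate
consequences: $\cR_p$ is even, lower semicontinuous in $L^1$, bounded by $\cJ_p$ on $\cS$,
and
\[
\cR_p(u+w)\le\cR_p(u)+\cR_p(w).
\]

Unless stated otherwise, the indices satisfy
\begin{equation}\label{eq:parameters}
0\le p\le1,\quad 0<a<\frac d2,\quad a(1-p)\le\frac12,\qquad
r=\frac{2(1+ap)}{1+2a},\quad \mu=\frac1{1+ap}.
\end{equation}
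They play the following roles:
\begin{itemize}
\item $p$ selects the penalty;
\item $a$ is the order of smoothing of the operator, cf.~\eqref{eq:twosided};
\item $r$ is the exponent of the Lebesgue norm in which errors are measured. We always have
$p<r<2$, and the condition $a(1-p)\le1/2$ means $r\ge1$;
\item $\mu$ will be the convergence rate for solutions with finite penalty.
\end{itemize}

Let $V$ be a real Banach space and $U=\{u\in L^r\mid\wn{u}<\infty\}$. We seek the solution
$\ud\in U$ of
\begin{equation}\label{eq:opeq}
Au=v,
\end{equation}
where the linear operator $A:U\to V$ satisfies, with constants $0<c_1\le c_2$,
\begin{equation}\label{eq:twosided}
c_1\wn{u}\le\|Au\|_V\le c_2\wn{u}\qquad(u\in U).
\end{equation}
The main example is the X-ray transform, for which $a=1/2$. The available data are
\begin{equation}\label{eq:noise}
v^\delta\in V,\qquad\|v^\delta-v\|_V\le\delta,\qquad\delta>0.
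\end{equation}
For $\sigma>0$ and $\alpha>0$ we consider the Tikhonov functional
\begin{equation}\label{eq:tik}
T_\alpha^\delta(u)=\|Au-v^\delta\|_V^\sigma+\alpha\,\cR_p(u)\qquad(u\in U).
\end{equation}
Free discontinuity functionals with a smoothing operator need not attain their infimum
\cite{FMS}. We therefore fix a tolerance $\varepsilon>0$ and call $u_\alpha^\delta\in U$ a
\emph{regularized solution} if
\begin{equation}\label{eq:tolerance}
T_\alpha^\delta(u_\alpha^\delta)\le\inf_{U}T_\alpha^\delta+\varepsilon\delta^\sigma .
\end{equation}
Such elements always exist, and they include all exact minimizers.

Our starting point is the work of Plato and Hofmann \cite{PH} on sequence spaces. Under a
two-sided estimate they obtain rates for $\ell_p$-penalties, down to the counting functional
$p=0$, with an a priori parameter choice. The penalty may be oversmoothing, i.e.\ infinite
at the solution. Their two tools are hard thresholding and H\"older's inequality, which for
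the weak space $\ell_2$ reads
$\|u\|_{\ell_r}^r\le(\sum_k|u_k|^p)^\theta\|u\|_{\ell_2}^{2(1-\theta)}$ with
$\theta=(2-r)/(2-p)$. Edges are not attached to a fixed basis, so neither tool is at hand
for \eqref{eq:tik}. We show that both have counterparts with the very same exponents. In
particular,
\begin{equation}\label{eq:interpol}
\|u\|_r^r\le C\,\cR_p(u)^\theta\,\wn{u}^{2(1-\theta)}\qquad(u\in U,\ \cR_p(u)<\infty).
\end{equation}
From these tools we derive our main result, Theorem~\ref{th:main}. For the Potts model and
the X-ray transform, it states that the regularized solution $u^\delta$ selected by the
discrepancy principle satisfies
\begin{equation}\label{eq:headline}
\|u^\delta-\ud\|_1\le C\inf_w\Big(\|\ud-w\|_1+\delta\sqrt{\Hd(J_w)}\Big).
\end{equation}
The infimum runs over all piecewise constant $w$, and $C$ is independent of $\ud$ and
$\delta$.

The Potts model was brought to tomography by Ramlau and Ring \cite{RR07}. Its regularizing
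properties, and those of the Mumford--Shah model, are established in \cite{RR10,KR,JMP};
see \cite[Section~1.1]{SWFU} for a survey. These results give convergence for solutions of
finite penalty. They rely on pointwise bounds, an additional norm penalty, or restrictions
on the partition. We are not aware of earlier deterministic convergence rates for these
models in dimension $d\ge2$, or of results for the oversmoothing case. One-dimensional jump
estimation with random noise is treated in \cite{BBM}, stability for X-ray data on a known
tiling in \cite{Leb}, and penalties with $0<p<1$ in \cite{HVW}. The theory of oversmoothing
for convex penalties goes back to Natterer \cite{Nat84}; see \cite{HM,HP} for Hilbert scales
and \cite{MH21,MH22} for $\ell_1$, Besov and total variation penalties. For $p=1$,
inequality \eqref{eq:interpol} is known \cite{CDDD}; see also \cite{Led,CO}. Our
contribution concerns the nonconvex range $p<1$.

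\subsection{Outline}
Section~\ref{sec:scales} contains two lemmas, and Section~\ref{sec:stability} proves a robust
form of \eqref{eq:interpol}. In Section~\ref{sec:choice} we state and prove the main theorem,
show that the rates and the condition $a(1-p)\le1/2$ are sharp, and treat the piecewise
smooth Mumford--Shah model. Section~\ref{sec:outlook} lists what remains open. The letter $C$
denotes constants that may change from line to line. Unless indicated, they depend only on
$d,a,p,c_1,c_2,\sigma,\varepsilon$ and the parameter $\tau$ of Section~\ref{sec:choice}.

\section{Amplitude levels and spatial scales}
\label{sec:scales}

Fix an integer $m>a$ and put $b=2^{1/(r-p)}>1$. Given a threshold $\beta>0$, we attach to
each amplitude level $\beta_k$ a spatial scale $h_k$, where
\[
\beta_k=\beta\,b^k,\qquad h_k=2^{-k}\qquad(k\in\Z).
\]
Since $2-r=2a(r-p)$, we have
\begin{equation}\label{eq:scales}
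\beta_k^p\,h_k^{-1}=\beta^{p-r}\beta_k^r,\qquad
\beta_k^2\,h_k^{2a}=\beta^{2-r}\beta_k^r .
\end{equation}
The left-hand sides are, per unit volume, the jump energy and the squared $H^{-a}$-norm of a
pattern with amplitude $\beta_k$ and wavelength $h_k$. The condition $r\ge1$ is not used in
this section. The first lemma is a standard almost orthogonality estimate.

\begin{lemma}\label{lem:orth}
Fix one of the two signs. If finitely many functions $g_k$ satisfy $\|g_k\|_2\le t_k$ and
$\|g_k\|_{H^{\pm m}}\le h_k^{\mp m}t_k$, then
$\|\sum_kg_k\|_{H^{\pm a}}^2\le C\sum_kh_k^{\mp2a}t_k^2$.
\end{lemma}
\begin{proof}
Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $y_k=(h_k\langle\xi\rangle)^{\pm1}$. By the
Cauchy--Schwarz inequality, the Fourier transforms satisfy
\[
\langle\xi\rangle^{\pm2a}\Big|\sum_k\widehat g_k\Big|^2\le
\Big(\sum_{k\in\Z}\frac{y_k^{2a}}{1+y_k^{2m}}\Big)
\sum_kh_k^{\mp2a}(1+y_k^{2m})|\widehat g_k|^2 .
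\]
The first factor on the right is bounded uniformly in $\xi$, because $0<a<m$. Now integrate
over $\xi$.
\end{proof}

Next we split the penalty among the levels. Fix an odd Lipschitz function $\rho$ with
$0\le\rho\le1$ on $[0,\infty)$, $\rho=1$ on $[1,b]$, and $\rho=0$ on
$[0,\frac12]\cup[2b,\infty)$.

\begin{lemma}\label{lem:levels}
Let $w\in L^1$, $\beta>0$ and $g_k=\rho(w/\beta_k)$. Then
\[
\sum_{k\in\Z}\beta_k^p\TV(g_k)\le C\,\cR_p(w),\qquad\int|w|^p\,dx\le C\,\cR_p(w).
\]
\end{lemma}
\begin{proof}
For real numbers $s\ne t$, at most $C$ indices $k$ satisfy
$\rho(s/\beta_k)\ne\rho(t/\beta_k)$. For each of them,
\[
\beta_k^p\,|\rho(s/\beta_k)-\rho(t/\beta_k)|\le C\beta_k^p\min\{1,|s-t|/\beta_k\}
\le C|s-t|^p .
\]
For $w\in\cS$, summation over $k$ and integration over $J_w$ give
$\sum_k\beta_k^p\TV(g_k)\le C\cJ_p(w)$. The first estimate now follows from \eqref{eq:rp},
the lower semicontinuity of $\TV$ and Fatou's lemma. It implies the second one, since $g_k$
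vanishes outside $\Omega$ and hence
$|\{\beta_k\le|w|<\beta_{k+1}\}|\le\|g_k\|_1\le\TV(g_k)$.
\end{proof}

\section{Conditional stability}
\label{sec:stability}

In the oversmoothing case, the function with small weak norm differs from the function with
controlled penalty. We therefore prove \eqref{eq:interpol} in the following stronger form.

\begin{theorem}\label{th:interpol}
Let \eqref{eq:parameters} hold. For all $w\in L^r$ with $\cR_p(w)<\infty$ and all $f\in U$,
\begin{equation}\label{eq:robust}
\|w\|_r\le C\Big(\|w-f\|_r+\big(\cR_p(w)^a\,\wn{f}\big)^\mu\Big).
\end{equation}
\end{theorem}

The choice $f=w$ gives \eqref{eq:interpol}, because $\theta=2a/(1+2a)$ and
$r\mu=2/(1+2a)$. For $p=0$ we obtain Lipschitz stability on unknown partitions.

\begin{corollary}\label{cor:lipschitz}
Let $p=0$, $0<a\le1/2$, $r=2/(1+2a)$, and let \eqref{eq:twosided} hold. For all $u,w\in U$
with finite penalty,
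\[
\|u-w\|_r\le C\big(\cR_0(u)+\cR_0(w)\big)^a\,\|Au-Aw\|_V .
\]
\end{corollary}

The idea of mollifying each amplitude level at its own scale is taken from Ledoux
\cite{Led} and Cinti and Otto \cite{CO}. In their arguments the contribution of much higher
levels is absorbed, which requires $r>1$. The Potts model in tomography has $r=1$. We
construct instead a test function in which each level overwrites the lower ones.

\begin{proof}[Proof of Theorem~\ref{th:interpol}]
\emph{Step 1: the test function.} Fix $\beta>0$ and let $g_k$ be as in
Lemma~\ref{lem:levels}. Let $\eta\ge0$ be a smooth mollifier supported in the unit ball. Let
$\zeta$ be smooth, odd and nondecreasing, with $\zeta=0$ on $[0,\frac14]$ and $\zeta=1$ on
$[\frac34,\infty)$. For $k\ge0$ define
\begin{gather*}
G_k=g_k*h_k^{-d}\eta(\cdot/h_k),\qquad\psi_k=\zeta(G_k),\\
\Phi_{-1}=0,\qquad\Phi_k=(1-|\psi_k|)\,\Phi_{k-1}+\beta_k^{r-1}\psi_k .
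\end{gather*}
Since $|\zeta|$ is smooth too, $\Phi_k\in C_c^\infty(\R^d)$. Consider the sets
\[
S_k=\{|G_k|\ge\tfrac14\},\qquad X_k=\{|G_k-g_k|\ge\tfrac14\}.
\]
We have $|S_k|\le4\|g_k\|_1\le4|\{|w|>\beta_k/2\}|$ and
$|X_k|\le4\|G_k-g_k\|_1\le4h_k\TV(g_k)$. A geometric sum in the first case, and
\eqref{eq:scales} with Lemma~\ref{lem:levels} in the second, give
\begin{equation}\label{eq:sets}
\sum_{k\ge0}\beta_k^r|S_k|\le C\|w\|_r^r,\qquad
\sum_{k\ge0}\beta_k^r|X_k|\le C\beta^{r-p}\cR_p(w).
\end{equation}

\emph{Step 2: norms of the test function.} We claim that
\begin{equation}\label{eq:derivatives}
\|\partial^\nu\Phi_k\|_\infty\le C\beta_k^{r-1}h_k^{-|\nu|}\qquad(k\ge0,\ |\nu|\le m).
\end{equation}
As $r\ge1$, the sequence $\beta_k^{r-1}$ is nondecreasing, and the recursion shows
$|\Phi_k|\le\beta_k^{r-1}$. Let $|\nu|\ge1$ and assume the claim for all lower orders.
Because $|g_k|\le1$, the derivatives of order $j\le m$ of $\psi_k$ and $|\psi_k|$ are bounded
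by $Ch_k^{-j}$. The Leibniz rule and $0\le1-|\psi_k|\le1$ thus give
\[
\|\partial^\nu\Phi_k\|_\infty\le\|\partial^\nu\Phi_{k-1}\|_\infty
+C\beta_k^{r-1}h_k^{-|\nu|}.
\]
Summing the geometrically growing increments proves \eqref{eq:derivatives}.

The difference $\Phi_k-\Phi_{k-1}$ is supported in $S_k$. Hence Lemma~\ref{lem:orth} applies
to these differences with $t_k=C\beta_k^{r-1}|S_k|^{1/2}$. By \eqref{eq:scales} and
\eqref{eq:sets}, for every $n\ge0$,
\begin{equation}\label{eq:phi1}
\|\Phi_n\|_{H^a}^2\le C\sum_{k=0}^nh_k^{-2a}\beta_k^{2r-2}|S_k|\le C\beta^{r-2}\|w\|_r^r .
\end{equation}
Moreover, $\Phi_n(x)=\Phi_k(x)$ if $k\le n$ is the largest index with $x\in S_k$, and
$\Phi_n(x)=0$ if there is no such index. Let $r'$ be the conjugate exponent of $r$. For $r>1$
we get $|\Phi_n|^{r'}\le\sum_k\beta_k^r\one_{S_k}$, and for $r=1$ we have $|\Phi_n|\le1$.
We may assume $w\ne0$, and in both cases
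\begin{equation}\label{eq:phi2}
\|\Phi_n\|_{r'}\le C\|w\|_r^{r-1}.
\end{equation}

\emph{Step 3: a pointwise estimate.} We show that
\begin{equation}\label{eq:pointwise}
|w|^r\le b^{r-1}w\,\Phi_n+C\sum_{j=0}^n\beta_j^r\one_{X_j}
+|w|^r\one_{\{|w|<\beta\}}+C|w|^r\one_{\{|w|\ge\beta_{n+1}\}} .
\end{equation}
Fix a point $x$, at which all functions are now evaluated. If $|w|\ge\beta_{n+1}$, then
$|w\Phi_n|\le|w|^r$ and \eqref{eq:pointwise} holds. So assume $|w|<\beta_{n+1}$. Let $l$ be
the largest index in $\{0,\dots,n\}$ with $x\in X_l$, and put $l=-1$ if there is none.

Let $l<j\le n$. If $\psi_j\ne0$, then $|G_j|>\frac14>|G_j-g_j|$, so that $\psi_j$, $G_j$,
$g_j$ and $w$ all have the same sign. Consequently
\begin{equation}\label{eq:convex}
w\,\Phi_j=(1-|\psi_j|)\,w\,\Phi_{j-1}+|\psi_j|\,|w|\,\beta_j^{r-1}\qquad(l<j\le n).
\end{equation}
There are three cases.
\begin{itemize}
\item[(i)] Let $|w|\ge\beta_{l+1}$. Then $\beta_k\le|w|<\beta_{k+1}$ for some $l<k\le n$.
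Hence $g_k=\sgn w$, $|G_k|>\frac34$ and $|\psi_k|=1$, so $w\Phi_k=|w|\beta_k^{r-1}$. The
subsequent convex combinations \eqref{eq:convex} preserve this lower bound. Thus
$w\Phi_n\ge|w|\beta_k^{r-1}\ge b^{1-r}|w|^r$.
\item[(ii)] Let $|w|<\beta_{l+1}$ and $l\ge0$. Then $|w|^r\le b^r\beta_l^r$, and
\eqref{eq:convex} gives $w\Phi_n\ge-|w\Phi_l|\ge-b\beta_l^r$. Both quantities are covered by
the term $j=l$ in \eqref{eq:pointwise}.
\item[(iii)] Let $|w|<\beta$ and $l=-1$. Then \eqref{eq:convex} gives $w\Phi_n\ge0$.
\end{itemize}
This proves \eqref{eq:pointwise}.

\emph{Step 4: conclusion.} Lemma~\ref{lem:levels} yields
$\int_{\{|w|<\beta\}}|w|^r\le C\beta^{r-p}\cR_p(w)$. In addition,
\[
\int w\,\Phi_n\,dx\le\wn{f}\|\Phi_n\|_{H^a}+\|w-f\|_r\|\Phi_n\|_{r'} .
\]
We integrate \eqref{eq:pointwise}, insert \eqref{eq:sets}, \eqref{eq:phi1} and
\eqref{eq:phi2}, and let $n\to\infty$. Since $w\in L^r$, the last term disappears, and
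\[
\|w\|_r^r\le C\Big(\beta^{r-p}\cR_p(w)+\beta^{(r-2)/2}\|w\|_r^{r/2}\wn{f}
+\|w\|_r^{r-1}\|w-f\|_r\Big).
\]
By Young's inequality,
\[
\|w\|_r^r\le C\big(\beta^{r-p}\cR_p(w)+\beta^{r-2}\wn{f}^2+\|w-f\|_r^r\big).
\]
The infimum over $\beta>0$ of the sum of the first two terms is at most
$C(\cR_p(w)^a\wn{f})^{r\mu}$. This is \eqref{eq:robust}.
\end{proof}

\section{A posteriori parameter choice}
\label{sec:choice}

We use a sequential discrepancy principle, cf.~\cite{HP}. Fix $\tau>1$ with
$\tau^\sigma>1+\varepsilon$. For each $\alpha\in\{2^j\mid j\in\Z\}$ let $u_\alpha^\delta$ be
an arbitrary regularized solution. If $\|v^\delta\|_V\le\tau\delta$, put $u^\delta=0$.
Otherwise put $u^\delta=u_{\alpha_*}^\delta$, where $\alpha_*$ is any of these parameters
with
\begin{equation}\label{eq:discrepancy}
\|Au_{\alpha_*}^\delta-v^\delta\|_V\le\tau\delta<\|Au_{2\alpha_*}^\delta-v^\delta\|_V .
\end{equation}
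The error is expressed through the quantities
\begin{gather*}
\Lambda_\delta(w)=\big(\delta\,\cR_p(w)^a\big)^\mu,\qquad
K(\delta)=\inf_{w\in L^r}\big(\|\ud-w\|_r+\Lambda_\delta(w)\big),\\
E(N)=\inf\big\{\|\ud-w\|_r\ \big|\ w\in L^r,\ \cR_p(w)\le N\big\}.
\end{gather*}
None of them involves the operator or a negative Sobolev norm. The following theorem is the
main result of the paper.

\begin{theorem}\label{th:main}
Let \eqref{eq:parameters}--\eqref{eq:noise} hold, and let $\ud\in U$ solve \eqref{eq:opeq}.
Then $\alpha_*$ exists whenever $\|v^\delta\|_V>\tau\delta$. For every family of data
$v^\delta$ and every corresponding choice of the elements $u^\delta$, the following holds.
\begin{itemize}
\item[(a)] \emph{Oracle inequality.} With $C$ independent of $\ud$, $v^\delta$ and $\delta$,
\begin{equation}\label{eq:oracle}
\|u^\delta-\ud\|_r+\Lambda_\delta(u^\delta)\le C\,K(\delta)\qquad(\delta>0).
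\end{equation}
\item[(b)] \emph{Convergence.} As $\delta\to0$, we have $\|u^\delta-\ud\|_r\to0$ and
$\cR_p(u^\delta)\to\cR_p(\ud)$ in $[0,\infty]$.
\item[(c)] \emph{Characterization of rates.} Let $0<s<\infty$ and $\gamma=s/(s+a+aps)$. Then
\[
\|u^\delta-\ud\|_r=\cO(\delta^\gamma)\ \text{ as }\delta\to0
\quad\Longleftrightarrow\quad E(N)=\cO(N^{-s})\ \text{ as }N\to\infty .
\]
\end{itemize}
\end{theorem}

The exponents in (c) fill the interval $(0,\mu)$. For concrete classes of solutions we obtain
the following rates.

\begin{corollary}\label{cor:rates}
Let the conditions of Theorem~\ref{th:main} hold, and let $L>0$.
\begin{itemize}
\item[(a)] If $\cR_q(\ud)\le L$ for some $p\le q\le1$, then
\[
\|u^\delta-\ud\|_r\le C\,(L^a\delta)^{\frac1{1+aq}},\qquad
\cR_p(u^\delta)=\cO\big(\delta^{-\frac{q-p}{1+aq}}\big).
\]
\item[(b)] If $\|\ud(\cdot+y)-\ud\|_r\le L|y|^s$ for all $y\in\R^d$ and some $0<s\le1$, then
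$\|u^\delta-\ud\|_r=\cO(\delta^{s/(s+a)})$ as $\delta\to0$.
\end{itemize}
\end{corollary}

The proofs are given in Sections~\ref{sec:threshold}--\ref{sec:proofcor}. We first comment on
the results and apply them to tomography.

\begin{remark}\
\begin{enumerate}
\item The left-hand side of \eqref{eq:oracle} is at least $K(\delta)$. Thus $u^\delta$, which
is obtained from indirect noisy data, solves up to a constant factor an approximation
problem for $\ud$ itself.
\item Corollary~\ref{cor:rates}(a) is the counterpart of \cite[Theorem~8]{PH}, and it includes
oversmoothing when $p<q$. As in that theorem, the exponent of the error bound does not depend
on $p$. Here the parameter choice needs no knowledge of $q$, $s$ or $L$.
\item For $p=q=0$ the rate is linear. A pointwise bound $|u|\le M$, combined with
$\TV(u)\le2M\cR_0(u)$ and the known case $p=1$ of \eqref{eq:interpol}, would give the
exponent $1/(1+a)$ instead.
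\end{enumerate}
\end{remark}

\begin{example}
Let $A$ integrate over $k$-dimensional planes, $1\le k\le d-1$, and let $V$ be the
$L^2$-space on the set of these planes. For $u\in L^1$, the Fourier slice theorem gives
$\|Au\|_V^2=c_{d,k}\int|\xi|^{-k}|\widehat u(\xi)|^2\,d\xi$. Since $u$ vanishes outside
$\Omega$, we also have $\sup_{|\xi|\le1}|\widehat u(\xi)|\le C\|u\|_{H^{-k/2}}$. Hence
\eqref{eq:twosided} holds with $a=k/2$, cf.~\cite[Section~II.5]{Nat86}.

For the X-ray transform ($k=1$), and in particular for the planar Radon transform, the Potts
penalty is admissible with $r=1$. The space $U$ then consists of all integrable densities
with square integrable sinogram, and \eqref{eq:headline} holds for each of them. The
$L^1$-error is $\cO(\delta)$ if $\cR_0(\ud)<\infty$, and the size of the computed edge set
converges to that of the true one. The error is $\cO(\delta^{2/3})$ if $\TV(\ud)<\infty$,
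and $\cO(\delta^{2s/(2s+1)})$ if $\ud\in H^s(\R^d)$ with $0<s\le1$.

For the Radon transform in $\R^3$ we have $a=1$, and the theorem applies for $p\ge1/2$. By
Proposition~\ref{pro:failure} below, the method fails for $p<1/2$.
\end{example}

\subsection{Randomized hard thresholding}
\label{sec:threshold}

The next proposition replaces the two estimates for hard thresholding in
\cite[Proposition~11]{PH}. Values below the threshold are discarded, and each higher level is
represented by a few cubes of the associated scale. The cubes are selected at random, in the
spirit of Maurey's empirical method \cite{Pis}.

\begin{proposition}\label{pro:threshold}
For every $f\in L^r$ and $\beta>0$ there is $z\in L^r$ with
\[
\wn{f-z}^2\le C\beta^{2-r}\|f\|_r^r,\qquad\cR_p(z)\le C\beta^{p-r}\|f\|_r^r .
\]
\end{proposition}

\begin{proof}
For $k\ge0$ let $\cD_k$ be the family of dyadic subcubes of $\Omega$ with side $h_k$. For
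$Q\in\cD_k$ and $g\in L^1$, we define a function $\Pi_Qg$ as follows. It vanishes outside $Q$,
is constant on each of the $m^d$ congruent subcubes of $Q$, and satisfies
$\int_Q(g-\Pi_Qg)\pi\,dx=0$ for all polynomials $\pi$ of degree less than $m$ in each
variable. This square linear system is regular. Indeed, a univariate polynomial of degree less
than $m$ with zero mean on $m$ disjoint intervals vanishes, and the general case is a tensor
product. By scaling, $\|\Pi_Qg\|_\infty\le C|Q|^{-1}\int_Q|g|$.

Put $\Pi_k=\sum_{Q\in\cD_k}\Pi_Q$. Then
\begin{equation}\label{eq:moments}
\|g-\Pi_kg\|_2\le C\|g\|_2,\qquad\|g-\Pi_kg\|_{H^{-m}}\le Ch_k^m\|g\|_2\qquad(g\in L^2).
\end{equation}
The second estimate follows from the first by duality, if the Bramble--Hilbert lemma is applied
to the test function on each cube. Since $a<d/2$, the Sobolev embedding
$L^{2d/(d+2a)}\subset H^{-a}$ also gives
\begin{equation}\label{eq:cube}
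\wn{g\one_Q}^2\le C\|g\|_\infty^2\,h_k^{d+2a}\qquad(Q\in\cD_k).
\end{equation}

For $k\ge0$ let $F_k=\{\beta_k\le|f|<\beta_{k+1}\}$ and $f_k=f\one_{F_k}$, so that
$\sum_k\beta_k^r|F_k|\le\|f\|_r^r$. For $Q\in\cD_k$ put
\[
\theta_Q=\frac{|F_k\cap Q|}{|Q|},\qquad s_Q=\theta_Q^{-1}\,\Pi_Qf_k,
\]
with $s_Q=0$ if $\theta_Q=0$. Then
\[
|s_Q|\le C\beta_k\one_Q,\qquad\cR_p(s_Q)\le C\beta_k^ph_k^{d-1},\qquad
\sum_{Q\in\cD_k}\theta_Qh_k^d=|F_k| .
\]
Let $\omega_Q\in\{0,1\}$ be independent random variables with mean $\theta_Q$, and put
$z_k=\sum_{Q\in\cD_k}\omega_Qs_Q$. Thus $\E z_k=\Pi_kf_k$. The levels grow geometrically, so
\[
\Big(\sum_k|z_k|\Big)^r\le C\sum_k\beta_k^r\sum_{Q\in\cD_k}\omega_Q\one_Q .
\]
The integral of the right-hand side has expectation at most $C\|f\|_r^r$. Hence
$z=\sum_kz_k$ converges in $L^r$ almost surely. Subadditivity, lower semicontinuity and
\eqref{eq:scales} yield
\[
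\E\,\cR_p(z)\le C\sum_k\beta_k^ph_k^{-1}|F_k|\le C\beta^{p-r}\|f\|_r^r .
\]

For the weak norm we separate bias and variance. We apply Lemma~\ref{lem:orth} and
\eqref{eq:moments} to the former, and \eqref{eq:cube} to the latter:
\begin{align*}
\E\,\Big\|\sum_{k=0}^n(f_k-z_k)\Big\|_{H^{-a}}^2
&\le\Big\|\sum_{k=0}^n(f_k-\Pi_kf_k)\Big\|_{H^{-a}}^2
+\sum_{k=0}^n\sum_{Q\in\cD_k}\theta_Q\wn{s_Q}^2\\
&\le C\sum_{k=0}^n\beta_k^2h_k^{2a}|F_k|\le C\beta^{2-r}\|f\|_r^r .
\end{align*}
The $H^{-a}$-norm is lower semicontinuous under $L^1$-convergence, so Fatou's lemma allows
$n\to\infty$. The discarded part satisfies
$\|f\one_{\{|f|<\beta\}}\|_2^2\le\beta^{2-r}\|f\|_r^r$. Both assertions therefore hold in
expectation. By Markov's inequality, some realization satisfies both with three times the
constants.
\end{proof}

\subsection{The basic steps}
\label{sec:steps}

Fix $c_0>0$ so small that $\kappa:=(1+c_2c_0)^\sigma+\varepsilon<\tau^\sigma$. We call
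$\uhat\in U$ an \emph{auxiliary element} if $\cR_p(\uhat)<\infty$ and
$\wn{\uhat-\ud}\le c_0\delta$. Every approximation of $\ud$ in $L^r$ can be corrected to an
auxiliary element. The quotient property is used in a similar way in compressed sensing
\cite{Woj}.

\begin{lemma}\label{lem:aux}
For every $w\in L^r$ there is $z\in L^r$ such that $w+z\in U$ and
\[
\wn{w+z-\ud}\le c_0\delta,\qquad\Lambda_\delta(z)\le C\|\ud-w\|_r .
\]
\end{lemma}
\begin{proof}
We may assume $f:=\ud-w\ne0$. Apply Proposition~\ref{pro:threshold} with the value of $\beta$
for which the first bound equals $(c_0\delta)^2$. Since $2-r=2a(r-p)$, the powers of $\beta$
cancel in the product $\delta\,\cR_p(z)^a$, and
\[
\delta\,\cR_p(z)^a\le C\|f\|_r^{r/2+ar}=C\|f\|_r^{1/\mu}.
\]
Finally, $w+z=\ud-(f-z)$ belongs to $U$.
\end{proof}

\begin{proposition}\label{pro:steps}
If $\|v^\delta\|_V>\tau\delta$, then a parameter $\alpha_*$ with \eqref{eq:discrepancy}
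exists. In all cases, and for every auxiliary element $\uhat$,
\[
\wn{u^\delta-\ud}\le C\delta,\qquad\cR_p(u^\delta)\le C\,\cR_p(\uhat).
\]
\end{proposition}
\begin{proof}
Auxiliary elements exist by Lemma~\ref{lem:aux} with $w=0$. For each of them,
\eqref{eq:twosided} and \eqref{eq:tolerance} give
\begin{equation}\label{eq:compare}
\|Au_\alpha^\delta-v^\delta\|_V^\sigma+\alpha\,\cR_p(u_\alpha^\delta)
\le\kappa\delta^\sigma+\alpha\,\cR_p(\uhat).
\end{equation}
So the residual is at most $\tau\delta$ for small $\alpha$. As $\alpha\to\infty$, comparison
with $u=0$ shows that $\cR_p(u_\alpha^\delta)\to0$ and that $u_\alpha^\delta$ stays bounded in
$H^{-a}$. By Theorem~\ref{th:interpol}, $u_\alpha^\delta\to0$ in $L^r$, and hence weakly in
$H^{-a}$. By \eqref{eq:twosided}, $Au_\alpha^\delta\to0$ weakly in $V$, so
$\liminf_{\alpha\to\infty}\|Au_\alpha^\delta-v^\delta\|_V\ge\|v^\delta\|_V$. This proves the
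existence of $\alpha_*$.

The first estimate follows from $\|A(u^\delta-\ud)\|_V\le(\tau+1)\delta$. The second is
trivial if $u^\delta=0$. Otherwise, \eqref{eq:compare} for $2\alpha_*$ and for $\alpha_*$ gives
\begin{equation}\label{eq:twosteps}
(\tau^\sigma-\kappa)\frac{\delta^\sigma}{2\alpha_*}
\le\cR_p(\uhat)-\cR_p(u_{2\alpha_*}^\delta),\qquad
\cR_p(u^\delta)\le\cR_p(\uhat)+\kappa\frac{\delta^\sigma}{\alpha_*},
\end{equation}
and it remains to insert the left inequality into the right one.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

(a) Let $w\in L^r$ with $\cR_p(w)<\infty$, and put $B=\|\ud-w\|_r+\Lambda_\delta(w)$. With $z$
from Lemma~\ref{lem:aux}, the function $\uhat=w+z$ is an auxiliary element.
Proposition~\ref{pro:steps} and the subadditivity of $\cR_p$ give
\[
\Lambda_\delta(u^\delta)\le C\big(\Lambda_\delta(w)+\Lambda_\delta(z)\big)\le CB .
\]
Now apply Theorem~\ref{th:interpol} to $u^\delta-w$, with $f=u^\delta-\ud$. Since
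$\wn{f}\le C\delta$, we obtain
\[
\|u^\delta-w\|_r\le C\big(\|\ud-w\|_r+\Lambda_\delta(u^\delta)+\Lambda_\delta(w)\big)\le CB .
\]
The triangle inequality and the infimum over $w$ yield \eqref{eq:oracle}.

\medskip
(b) Since $\cS$ is dense in $L^r$, we have $K(\delta)\to0$, and so $u^\delta\to\ud$ in $L^r$.
Lower semicontinuity gives $\liminf\cR_p(u^\delta)\ge\cR_p(\ud)$. For the reverse inequality
we may assume $\cR_p(\ud)<\infty$ and disregard those $\delta$ with $u^\delta=0$. We use
\eqref{eq:twosteps} with $\uhat=\ud$, so it suffices to show $\delta^\sigma/\alpha_*\to0$.

Suppose that this quotient is bounded away from zero along a sequence $\delta\to0$. Then
$\alpha_*\to0$, and \eqref{eq:compare} gives $\wn{u_{2\alpha_*}^\delta-\ud}\to0$. By
\eqref{eq:twosteps} we have $\cR_p(u_{2\alpha_*}^\delta)\le\cR_p(\ud)$, so
Theorem~\ref{th:interpol} implies $u_{2\alpha_*}^\delta\to\ud$ in $L^r$. Lower semicontinuity
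and the left inequality in \eqref{eq:twosteps} now force $\delta^\sigma/\alpha_*\to0$, a
contradiction.

\medskip
(c) For $N=\delta^{-\gamma/s}$ we have $(\delta N^a)^\mu=\delta^\gamma=N^{-s}$. Hence
$E(N)=\cO(N^{-s})$ is equivalent to $K(\delta)=\cO(\delta^\gamma)$, and the latter implies the
rate by (a).

Conversely, let $\|u^\delta-\ud\|_r\le M\delta^\gamma$ for $\delta\le\delta_0$, and let
$0<\lambda<1$. We insert $w=u^\delta$ in the definition of $K(\lambda\delta)$ and use
\eqref{eq:oracle}:
\[
K(\lambda\delta)\le\|u^\delta-\ud\|_r+\lambda^\mu\Lambda_\delta(u^\delta)
\le M\delta^\gamma+C\lambda^\mu K(\delta).
\]
As $\gamma<\mu$, we can fix $\lambda$ with $C\lambda^{\mu-\gamma}\le\frac12$. The numbers
$x_j=(\lambda^j\delta_0)^{-\gamma}K(\lambda^j\delta_0)$ then satisfy
$x_{j+1}\le M\lambda^{-\gamma}+x_j/2$, so they are bounded. Since $K$ is nondecreasing,
$K(\delta)=\cO(\delta^\gamma)$.\qed

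\subsection{Proof of Corollary \ref{cor:rates}}
\label{sec:proofcor}

(a) We quantize the values of $\ud$. For $t>0$ and $0<y<1$ let
$H_y(c)=t\lfloor c/t+y\rfloor$, so that $H_y(0)=0$ and $|H_y(c)-c|\le t$. If $|c-c'|\le t$,
then $H_y(c)$ and $H_y(c')$ differ only for a set of $y$ of measure $|c-c'|/t$, and they then
differ by $t$. If $|c-c'|>t$, they differ by at most $2|c-c'|$. In both cases,
\[
\int_0^1|H_y(c)-H_y(c')|^p\,dy\le2t^{p-q}|c-c'|^q .
\]
Choose $u_n\in\cS$ with $u_n\to\ud$ in $L^1$ and almost everywhere, and with
$\cJ_q(u_n)\to\cR_q(\ud)$. Then $\int_0^1\cJ_p(H_y(u_n))\,dy\le2t^{p-q}\cJ_q(u_n)$. For all
but countably many $y$, the function $\ud$ takes values at discontinuities of $H_y$ only on a
null set, and then $H_y(u_n)\to H_y(\ud)$ in $L^1$. By Fatou's lemma there is a $y$ such that
$w=H_y(\ud)$ satisfies
\[
\|\ud-w\|_r\le t,\qquad\cR_p(w)\le2t^{p-q}L .
\]
For $t=(L^a\delta)^{1/(1+aq)}$ this gives $K(\delta)\le Ct$. By \eqref{eq:oracle}, the error
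is at most $Ct$, and $\cR_p(u^\delta)\le CLt^{p-q}$.

\medskip
(b) Here the constants may depend on $L$. Let $h=h_k$, and let $w$ equal the mean value of
$\ud$ on each $Q\in\cD_k$. Jensen's inequality gives $\|\ud-w\|_r\le Ch^s$ and
$\|w(\cdot+he_i)-w\|_r\le Lh^s$ for the unit vectors $e_i$. By H\"older's inequality,
\[
\cR_p(w)\le\frac1h\sum_{i=1}^d\int|w(x+he_i)-w(x)|^p\,dx\le Ch^{sp-1}.
\]
Thus $K(\delta)\le C\big(h^s+(\delta h^{aps-a})^\mu\big)$. Now take $h$ comparable to
$\delta^{1/(s+a)}$.\qed

\subsection{Optimality}

No method of reconstruction improves the rates of Corollary~\ref{cor:rates}.

\begin{proposition}\label{pro:lower}
Let \eqref{eq:parameters} and \eqref{eq:twosided} hold, and let $\Psi:V\to L^r$ be any map,
possibly depending on $\delta$. Consider the supremum of $\|\Psi(v^\delta)-\ud\|_r$ over all
data with \eqref{eq:noise} and all $\ud\in U$ in one of the classes of
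Corollary~\ref{cor:rates}. For class (a), it is at least $c\,(L^a\delta)^{1/(1+aq)}$ if
$\delta^q/L$ is small enough. For class (b), it is at least
$c\,L^{a/(s+a)}\delta^{s/(s+a)}$ if $\delta/L$ is small enough. The constant $c>0$ is
independent of $\Psi$, $L$ and $\delta$.
\end{proposition}
\begin{proof}
Let $\varphi\ne0$ be bounded on $\Omega$ with $\Pi_\Omega\varphi=0$. Let $\varphi_k$ consist of
one copy of $\varphi$, rescaled in $x$, on each $Q\in\cD_k$. Then
$\|\varphi_k\|_r=\|\varphi\|_r$ and $\Pi_k\varphi_k=0$. By \eqref{eq:moments} and
Lemma~\ref{lem:orth}, $\wn{\varphi_k}\le Ch_k^a$. So $u=c'\delta h_k^{-a}\varphi_k$ satisfies
$\|Au\|_V\le\delta$ for a suitable $c'>0$. The datum $v^\delta=0$ is admissible for both $u$
and $-u$. For one of them, the error of $\Psi$ is at least
$\|u\|_r=c'\|\varphi\|_r\,\delta h_k^{-a}$.

For (a), take for $\varphi$ a step function, so that $\cR_q(u)\le C\delta^qh_k^{-1-aq}$. For
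(b), take $\varphi=\partial_1^m\chi$ with $0\ne\chi\in C_c^\infty(\Omega)$, so that
$\|u(\cdot+y)-u\|_r\le C\delta h_k^{-a-s}|y|^s$. In each case, the largest $k\ge0$ for which
these bounds place $u$ in the class gives the assertion.
\end{proof}

For $p=0$, the norm in Corollary~\ref{cor:lipschitz} cannot be strengthened either. Restrict
the step function $h_k^{-1/r}\varphi_k$ to a single layer of cubes. Its penalty and its
$H^{-a}$-norm stay bounded as $k\to\infty$, while its $L^t$-norm tends to infinity for every
$t>r$.

We next show that the condition $a(1-p)\le1/2$ is necessary. Beyond it, a cloud of small high
spikes fits the data at no cost. A similar effect is known for charged liquid drops
\cite{GNR}.

\begin{proposition}\label{pro:failure}
Let $0\le p<1$, $0<a<d/2$ and $a(1-p)>1/2$, and let \eqref{eq:twosided} hold on
$U=L^1\cap H^{-a}$. Let $\ud\in L^2$ and $v^\delta=A\ud$. Then $\inf_UT_\alpha^\delta=0$ for
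every $\alpha>0$, and every minimizing sequence tends to zero in measure. In particular, for
all $\alpha,\delta,\varepsilon>0$, the supremum of $\|u_\alpha^\delta-\ud\|_1$ over the
regularized solutions is at least $\|\ud\|_1$.
\end{proposition}
\begin{proof}
Let $g$ be a dyadic step function, and let $k$ be so large that $g$ is constant on each
$Q\in\cD_k$. Choose $\nu$ with $1/(1-p)<\nu<2a$, and put
$z=h_k^{-\nu}\sum_{Q\in\cD_k}\omega_Q\,g\one_Q$ with independent $\omega_Q\in\{0,1\}$ of mean
$h_k^\nu$. Then $\E z=g$. By \eqref{eq:cube} and subadditivity, with constants depending on $g$,
\[
\E\wn{z-g}^2\le Ch_k^{2a-\nu},\qquad\E\,\cR_p(z)\le Ch_k^{\nu(1-p)-1}.
\]
Both bounds tend to zero as $k\to\infty$. Since $g$ can be chosen arbitrarily close to $\ud$ in
$L^2$, the infimum of $T_\alpha^\delta$ is zero. Along a minimizing sequence we thus have
$\cR_p(u_n)\to0$, and $\int|u_n|^p\to0$ by Lemma~\ref{lem:levels}. The last assertion follows
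from Fatou's lemma.
\end{proof}

\subsection{The piecewise smooth model}

The same tools apply to the full Mumford--Shah penalty $\cM$. We define it as in
\eqref{eq:rp}, starting from $\Hd(J_u)+\int|\nabla u|^2\,dx$ on the bounded functions in
$SBV(\R^d)$ that vanish outside $\Omega$.

\begin{corollary}
Let $0<a\le1/2$ and $r=2/(1+2a)$, and let \eqref{eq:opeq}--\eqref{eq:noise} hold with
$\ud\in U$. Use $\cM$ in place of $\cR_p$ in \eqref{eq:tik}. Then the discrepancy principle
is well defined, and with
$K_\cM(\delta)=\inf_{w\in L^r}(\|\ud-w\|_r+\delta\,\cM(w)^a)$ we have
\[
\|u^\delta-\ud\|_r\le C\Big(K_\cM(\delta)+\big(\delta K_\cM(\delta)\big)^{\frac1{2+2a}}\Big).
\]
Thus $u^\delta\to\ud$ in $L^r$, with the rate $\cO(\delta^{1/(1+a)})$ if $\cM(\ud)<\infty$.
\end{corollary}
\begin{proof}
From the definition, $\cM(w+z)\le\cM(w)+\cR_0(z)$ and $\cM(u-w)\le2\cM(u)+2\cM(w)$. Let $H_y$
be the quantizer with step $t$ from Section~\ref{sec:proofcor}. For bounded $u\in SBV$
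vanishing outside $\Omega$, the coarea formula \cite[Theorem~3.40]{AFP} on the complement of
$J_u$ gives
\[
\int_0^1\cJ_0(H_y(u))\,dy\le\Hd(J_u)+t^{-1}\|\nabla u\|_1
\le\Hd(J_u)+t^{-1}\|\nabla u\|_2 .
\]
We pass to the limit as in Section~\ref{sec:proofcor}. For each $w\in L^r$ with
$\cM(w)<\infty$, this yields $w'$ with $|w-w'|\le t$ and
$\cR_0(w')\le\cM(w)+\cM(w)^{1/2}/t$. Applying Theorem~\ref{th:interpol} with $p=0$ to $w'$ and
minimizing over $t$, we get for all $f\in U$
\begin{equation}\label{eq:ms}
\|w\|_r\le C\Big(\|w-f\|_r+\cM(w)^a\wn{f}+\big(\cM(w)^{a/2}\wn{f}\big)^{\frac1{1+a}}\Big).
\end{equation}
With \eqref{eq:ms} in place of Theorem~\ref{th:interpol}, the proof of
Proposition~\ref{pro:steps} holds unchanged for $\cM$.

Now let $B=\|\ud-w\|_r+\delta\cM(w)^a<\infty$. Lemma~\ref{lem:aux} with $p=0$ provides an
auxiliary element $\uhat=w+z$ with $\delta\cM(\uhat)^a\le CB$. Hence
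$\delta\cM(u^\delta-w)^a\le CB$. Inequality \eqref{eq:ms} for $u^\delta-w$ and
$f=u^\delta-\ud$ gives $\|u^\delta-\ud\|_r\le C(B+(\delta B)^{1/(2+2a)})$. Finally take the
infimum over $w$.
\end{proof}

\section{Conclusions and outlook}
\label{sec:outlook}

For $a(1-p)\le1/2$, the triple $(\cR_p,L^r,H^{-a})$ obeys the same interpolation and
thresholding estimates as the triple $(\ell_p,\ell_r,\ell_2)$. As a result, the jump penalty
regularizes without any additional constraint, and the discrepancy principle adapts to the
unknown solution at optimal order. This includes the Potts model for X-ray tomography, where
piecewise constant densities are recovered with an error proportional to the noise level.
For $a(1-p)>1/2$ the penalty has no regularizing effect.

Several questions remain. The converse in Theorem~\ref{th:main}(c) leaves out the endpoint
rate $\delta^\mu$; for $p=0$, we do not know whether a linear rate for all admissible data
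forces $\ud$ to be piecewise constant. The restriction $a<d/2$ is not needed for
Theorem~\ref{th:interpol} and enters the main theorem only through \eqref{eq:cube}. It may be
removable by a deterministic selection of cubes. Limited angle and sparse angle data violate
\eqref{eq:twosided} and require other ideas. Finally, our estimates concern elements that
satisfy the global condition \eqref{eq:tolerance}. Error bounds for the output of practical
splitting algorithms, such as the one in \cite{SWFU}, would be valuable.

\end{document}
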